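\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{A one-cut proof of the risk bound for median forests}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Median forests average regression trees whose cells are cut at empirical medians along random directions. \citet{DS16} bounded their quadratic risk at any fixed point by $2\sigma^2 2^k/n+dL^2C_1(1-\frac{3}{4d})^k$, where $k$ is the depth of the trees. We give a short proof of this theorem, under the same assumptions and with a smaller constant $C_1$. In place of the distribution of the side lengths of a leaf, we use one inequality for the squared diameter after the first cut, and an induction on the depth. This also avoids a distributional identity in the original argument that fails at a fixed query point.
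\end{abstract}

\section{Introduction}

The random forests of \citet{Br01} predict by averaging randomized decision trees. Their cuts depend on both the covariates and the responses, so much of the theory concerns simpler models. Centred forests, analysed by \citet{Bi12}, cut each cell in its middle regardless of the data. Median forests cut at an empirical median of the covariates, which allows the leaves to hold a prescribed, possibly very small, number of observations.

\citet{DS16} obtained a pointwise risk bound for median forests, and deduced that subsampling and pruning lead to the same guarantee. The substantial part of their proof is the control of the size of a leaf. They write each side length as a product of independent beta variables, whose parameters are the numbers of observations in the successive cells, and then estimate the resulting product of moments.

Several later works deal with the same question. \citet{Kl21} improved the exponent for the integrated risk by averaging over the trees before squaring. \citet{ABS23} refined the approach of Duroux and Scornet to treat fully grown trees that cut between two consecutive observations. For $k$-d trees with cyclic directions, \citet[Lemma 5]{BD26} control all the cells at once through an exponential inequality and a union bound, which is effective when the leaves hold at least of order $\log n$ points.

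The purpose of this note is to show that it is enough to examine one cut. Wherever the query point lies, its cell is no larger than the larger of the two children, and a single variance computation tells how large that child is. Section \ref{S-def} fixes the notation and Section \ref{S-results} states the results. Section \ref{S-discussion} compares the argument with earlier ones. Section \ref{S-proofs} contains the proofs, which use no result from the papers cited.

\section{First definitions}\label{S-def}

\subsection{General framework}

Let $\mathcal D_n=\{(\bX_i,Y_i):1\le i\le n\}$ consist of independent copies of a pair $(\bX,Y)$ with values in $[0,1]^d\times\mathbb R$. The model is that of \citet{DS16}.

\medskip
\noindent\textbf{(H)} \emph{The covariate $\bX$ is uniform on $[0,1]^d$ and $Y=m(\bX)+\varepsilon$, with $\E[\varepsilon\,|\,\bX]=0$ and $\E[\varepsilon^2\,|\,\bX]\le\sigma^2$. The function $m$ is $L$-Lipschitz for the Euclidean norm.}

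\subsection{Median forests}

Fix an integer depth $k\ge0$. A subsample size $a_n$ is called \emph{admissible} if $2^{k+2}\le a_n\le n$, which is the standing requirement of \citet{DS16}. One tree is obtained as follows.
\begin{enumerate}
\item Draw $a_n$ observations uniformly without replacement and place them in the root cell $[0,1]^d$.
\item In a cell holding $N$ points, draw a direction uniformly in $\{1,\dots,d\}$, independently of everything else. Cut the cell at the point of rank $\lfloor N/2\rfloor+1$ in that direction, and discard this point. The two children hold $\lfloor N/2\rfloor$ and $\lceil N/2\rceil-1$ points.
\item Stop after $k$ levels of cuts. Predict at $\bx$ by the mean response of the points held by the leaf containing $\bx$.
\end{enumerate}
Almost surely there are no ties, and a given $\bx$ lies on no cut.

Let $\Theta$ collect the subsample indices and the directions, and let $\E_\Theta$ denote expectation over $\Theta$ with $\mathcal D_n$ fixed. Write $A_n(\bx,\Theta)$ for the leaf containing $\bx$, and $S_n(\bx,\Theta)$ for the set of indices of the points it holds. The infinite median forest is the average of the tree predictions:
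\[
m_{\infty,n}(\bx)=\sum_{i=1}^nW_{ni}Y_i,
\qquad
W_{ni}=\E_\Theta\bigg[\frac{\mathbf 1_{i\in S_n(\bx,\Theta)}}{|S_n(\bx,\Theta)|}\bigg].
\]
The weights are nonnegative, sum to one, and do not depend on the responses.

\section{Theoretical results}\label{S-results}

\subsection{Main theorem}

Set
\[
\beta=1-\frac{3}{4d},\qquad \gamma=\frac{\ln2}{\ln2-\ln\beta},\qquad C_1=\exp\Big(\frac{4}{4d-3}\Big).
\]

\begin{theorem}[\citealp{DS16}, Theorem 3.1]\label{th-main}
Under \textbf{(H)}, for every $n$, every depth $k$, every admissible $a_n$ and every $\bx\in[0,1]^d$,
\begin{equation}\label{eq-main}
\E\big[m_{\infty,n}(\bx)-m(\bx)\big]^2\le2\sigma^2\frac{2^k}{n}+dL^2C_1\beta^k .
\end{equation}
For $\sigma,L>0$, the minimum of the right-hand side over real $k$ is attained at
\begin{equation}\label{eq-depth}
k_n^\star=\frac{\ln n+C_3}{\ln2-\ln\beta},\qquad C_3=\ln\Big(\frac{dL^2C_1\ln(1/\beta)}{2\sigma^2\ln2}\Big),
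\end{equation}
and the requirement $a_n\ge2^{k_n^\star+2}$ reads $a_n\ge C_4n^\gamma$, with $C_4=4e^{\gamma C_3}$. At the rounded depth $k_n=\max(0,\lfloor k_n^\star\rfloor)$, for every admissible $a_n$,
\begin{equation}\label{eq-rate}
\E\big[m_{\infty,n}(\bx)-m(\bx)\big]^2\le C\,n^{\frac{\ln\beta}{\ln2-\ln\beta}},
\end{equation}
where $C$ depends only on $d$, $L$ and $\sigma$.
\end{theorem}

The constant in the original proof is $\exp(12/(4d-3))$. The statement and our proof remain valid if $C_1$ is replaced by this larger value. The rates for pruned and for fully grown forests \citep[Corollaries 1 and 2]{DS16} are the two extreme cases $a_n=n$ and $a_n=2^{k_n+2}$ of \eqref{eq-rate}.

\subsection{A sharper exponent}

The same induction also yields the exponent of \citet{Kl21}, here at every fixed point. This complement is not used in the proof of Theorem \ref{th-main}.

\begin{proposition}\label{prop-sharp}
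Inequality \eqref{eq-main} still holds when its last term is replaced by $d^2L^2e^{3/(2d-1)}\big(1-\frac1{2d}\big)^{2k}$.
\end{proposition}

\section{Discussion}\label{S-discussion}

The simplification lies in the approximation error. We need neither the law of a side length, nor independence between the levels, nor estimates of ratios of cell counts along a branch. What remains is one inequality for the first cut, the second moment of a sample median, and a geometric series. The treatment of the estimation error and the choice of the depth are those of \citet{DS16}; the use of subsampling to bound the weights goes back to \citet{Sc16}.

Bounding a cell by the larger child also repairs the original argument. The beta product in the proof of Lemma 1 of \citet{DS16} describes a cell reached by a prescribed sequence of left and right turns. For the cell containing $\bx$, the turns depend on the positions of the cuts. Take $d=k=1$, $a_n=5$ and $\bx=1/2$. The cut $B$ has the $\mathrm{Beta}(3,3)$ law, and the product formula assigns this law to the length of the leaf. The true length is $\max(B,1-B)$, which is never below $1/2$. Its second moment is
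\[
\tfrac14+\E\big|B-\tfrac12\big|+\operatorname{Var}B=\tfrac14+\tfrac5{32}+\tfrac1{28}=\tfrac{99}{224},
\]
which exceeds the intermediate bound $3/8$ derived there. These remarks concern the arXiv version. We make no claim about the proofs of the journal version \citep{DS18}, which treats quantile forests.

The ingredients of our proof have precedents. For cuts independent of the data, the larger child is used by \citet{Sc16} and \citet{BPS26}, and an induction on squared diameters by \citet[Lemma 10]{AG14}. The deviations of the medians are summed along a geometric series in \citet{BD26}. The count of points in a leaf, and their conditional uniformity once the median is discarded, are classical \citep{DGL96,BD14}. Our contribution is to combine these ideas in an induction in expectation over all boxes and all query points. No union bound is then needed, so leaves of bounded size are covered.

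\section{Proofs}\label{S-proofs}

Throughout, $\tau_j=2^{-1-j/2}$, so that $\sum_{j\ge1}\tau_j=(1+\sqrt2)/2<4/3$.

\begin{proof}[Proof of Theorem \ref{th-main}]
Given $\bX_1,\dots,\bX_n$, the weights are fixed and the noises $\varepsilon_i=Y_i-m(\bX_i)$ are independent and centred. All cross terms involving the noise therefore vanish, and the risk at $\bx$ equals $I_n+J_n$, where
\[
I_n=\E\Big[\sum_iW_{ni}^2\varepsilon_i^2\Big],\qquad
J_n=\E\Big[\Big(\sum_iW_{ni}\big(m(\bX_i)-m(\bx)\big)\Big)^2\Big].
\]

\medskip\noindent\textbf{Approximation error.}
By the Lipschitz property,
\begin{equation}\label{eq-bias}
\Big|\sum_iW_{ni}\big(m(\bX_i)-m(\bx)\big)\Big|\le L\,\E_\Theta\big[\diam A_n(\bx,\Theta)\big].
\end{equation}
The subsample consists of $a_n$ independent uniform points in a cube of squared diameter $d$. Jensen's inequality, Lemma \ref{lem-diam} below and $1+u\le e^u$ give
\[
J_n\le dL^2\prod_{j=1}^k\Big(\beta+\frac{3\tau_j}{4d}\Big)
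=dL^2\beta^k\prod_{j=1}^k\Big(1+\frac{3\tau_j}{4d-3}\Big)\le dL^2C_1\beta^k.
\]

\medskip\noindent\textbf{Estimation error.}
If a cell holds $N$ points and its child holds $N'$, then $N'+2\ge(N+2)/2$. Hence $|S_n(\bx,\Theta)|\ge a_n2^{-k}-2\ge a_n2^{-k-1}$. An index is subsampled with probability $a_n/n$, so $W_{ni}\le2^{k+1}/n$. Since the weights sum to one, $I_n\le\sigma^22^{k+1}/n$. This proves \eqref{eq-main}.

\medskip\noindent\textbf{Choice of the depth.}
The right-hand side of \eqref{eq-main} is convex in $k$, and its derivative vanishes when $(2/\beta)^k=ne^{C_3}$, that is, at \eqref{eq-depth}. There $2^{k_n^\star}=(ne^{C_3})^\gamma$, which gives $C_4$, and $\beta^{k_n^\star}=(ne^{C_3})^{\gamma-1}$. Finally, $2^{k_n}\le1+2^{k_n^\star}$ and $\beta^{k_n}\le\beta^{k_n^\star-1}$. Both terms of \eqref{eq-main} are thus at most a constant times $n^{\gamma-1}$, which is \eqref{eq-rate}.
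\end{proof}

It remains to bound the diameter. We do so for an arbitrary root box, so that the statement can be applied to a child.

\begin{lemma}\label{lem-diam}
Grow a median tree of depth $k\ge0$ in an axis-parallel box $A\subset\mathbb R^d$, from $N\ge2^{k+2}-1$ independent uniform points of $A$. For every $\bx\in A$, the leaf $A(\bx)$ containing $\bx$ satisfies
\[
\E\big[(\diam A(\bx))^2\big]\le(\diam A)^2\prod_{j=1}^k\Big(\beta+\frac{3\tau_j}{4d}\Big).
\]
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Let $h_1,\dots,h_d$ be the side lengths of $A$. The first cut has a uniform direction $\ell$ and divides that side in proportions $B$ and $1-B$. Whatever the value of $\ell$, the variable $B$ is the order statistic of rank $r=\lfloor N/2\rfloor+1$ of $N$ independent uniform variables on $[0,1]$. In particular, it is independent of $\ell$.

Put $T=|2B-1|\in[0,1]$. Add two further independent uniform variables $U,U'$. Then $U<B<U'$ exactly when, among the $N+2$ values, $U$ is one of the $r$ smallest and $U'$ one of the $N+1-r$ largest. Since $4r(N+1-r)\ge N(N+2)$,
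\begin{equation}\label{eq-median}
\E[T^2]=1-4\,\E[B(1-B)]=1-\frac{4r(N+1-r)}{(N+1)(N+2)}\le\frac1{N+1}\le\tau_k^2 .
\end{equation}

Let $A'$ be the child containing $\bx$. Whichever child it is, its $\ell$-th side has length at most $h_\ell(1+T)/2$. As $(1+T)^2\le1+3T$,
\[
(\diam A')^2\le(\diam A)^2-\tfrac34(1-T)\,h_\ell^2 .
\]
Now $\E[h_\ell^2]=(\diam A)^2/d$, and $\E[T]\le\tau_k$ by \eqref{eq-median}. Therefore
\begin{equation}\label{eq-onecut}
\E\big[(\diam A')^2\big]\le\Big(\beta+\frac{3\tau_k}{4d}\Big)(\diam A)^2 .
\end{equation}

Condition on $\ell$, on $B$, and on which indices are sent to each child. This determines $A'$, and constrains each point sent down only to lie in its own child. The points of $A'$ are thus independent and uniform in $A'$, and there are at least $\lceil N/2\rceil-1\ge2^{k+1}-1$ of them. Apply the induction hypothesis in $A'$ with depth $k-1$, take expectations, and use \eqref{eq-onecut}.
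\end{proof}

The proof of Theorem \ref{th-main} is now complete. For the complement we follow the idea of \citet{Kl21} and keep $\E_\Theta$ inside the square.

\begin{proof}[Proof of Proposition \ref{prop-sharp}]
Given the data and the subsample, the leaf containing $\bx$ is determined by the $k$ directions met on its branch, which are independent and uniform. Hence $m_{\infty,n}(\bx)$ is unchanged if all cells lying $j$ levels above the leaves share one direction $\ell_j$, with $\ell_1,\dots,\ell_k$ independent and uniform. We use this version of $\Theta$.

Let $V_\ell$ be the $\ell$-th side length of $A_n(\bx,\Theta)$. Fix $\Theta$ and run the induction of Lemma \ref{lem-diam} on the square of the $\ell$-th side. A cut with $\ell_j\ne\ell$ leaves it unchanged. A cut with $\ell_j=\ell$ contributes a factor at most $\E[(1+T)^2]/4\le(1+\tau_j)^2/4$, by \eqref{eq-median} at depth $j$. Thus
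\[
\E[V_\ell^2\,|\,\Theta]^{1/2}\le\prod_{j:\,\ell_j=\ell}\frac{1+\tau_j}{2}.
\]
By \eqref{eq-bias}, the bound $\diam A_n(\bx,\Theta)\le\sum_\ell V_\ell$ and Minkowski's integral inequality,
\begin{align*}
J_n^{1/2}\le L\sum_{\ell=1}^d\E_\Theta\Big[\E[V_\ell^2\,|\,\Theta]^{1/2}\Big]
&\le dL\prod_{j=1}^k\Big(1-\frac1{2d}+\frac{\tau_j}{2d}\Big)\\
&\le dL\Big(1-\frac1{2d}\Big)^k\exp\Big(\frac{4/3}{2d-1}\Big).
\end{align*}
Square this inequality and add the bound on $I_n$.
\end{proof}

\end{document}
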